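# A Short Proof and a Correction of the Coverage Theorem for Calibration Prediction Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Politis (2025) build a calibration Prediction Interval (cPI) by fitting a Deep Neural Network (DNN) to the conditional distribution function at each point of a grid. Their main theorem asserts asymptotic coverage at every value of the regressor. We show that this assertion is false as stated, and we give a short proof of a corrected version. The unmodified cPI has asymptotic conditional coverage outside a set of regressor values whose probability tends to zero. This holds for every compactly supported distribution, without smoothness or density assumptions. Under the original assumptions, coverage at all regressor values simultaneously is restored by averaging the same networks over a small neighborhood. The argument uses two textbook inequalities and needs no approximation rate or error bound for DNN estimators.

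## 1 Introduction

A Prediction Interval (PI) for a future response $Y_f$ is most useful when it keeps its nominal level conditionally on the future regressor $X_f$. The cPI of Wu and Politis (2025), hereafter WP, pursues this goal in three steps. It regresses the indicators $\mathbf 1(Y\le q_j)$ on $X$ for grid points $q_1,\dots,q_g$. It then makes the fitted values monotone in $j$. Finally, it selects two grid points that enclose an estimated probability of at least $1-\alpha$.

The main result of WP, their Theorem 5.1, concerns five such intervals $\widehat{\mathcal I}$ built from least squares DNN estimators. It states that, for training samples in a set whose probability tends to one,

$$
\mathbb P(Y_f\in\widehat{\mathcal I}\mid X_f=x_f)\ge 1-\alpha\quad\text{for every }x_f,\text{ as }n\to\infty. \tag{1}
$$

Their proof quotes an $L^2$ error bound adapted from Wu and Politis (2024). It then infers convergence at every $x_f$ from the positivity of the design density. This inference is invalid, because a network can carry a narrow bump between the design points at no cost in empirical loss. We show that such bumps defeat (1) itself. **Accordingly, this paper does not prove (1) as printed.** It disproves that statement and proves two corrected forms.

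Section 2 recalls the procedure, Section 3 states the results, and Section 4 records what remains undecided. Appendix A proves the positive results and Appendix B verifies the counterexamples.

### 1.1 Our Contributions

1. We prove asymptotic conditional coverage of all five cPIs outside a vanishing set of regressor values (Theorem 3.1). The network class is that of WP, and only their compactness assumption is kept. The proof also handles the dependence of the grid on the data.
2. Under the assumptions of WP, we recover coverage at all $x_f$ simultaneously after locally averaging the fitted networks (Theorem 3.2).
3. We give counterexamples to (1) that satisfy all assumptions of WP (Proposition 3.1). They show that neither the exceptional set nor the vanishing slack in Theorem 3.1 can be deleted.

### 1.2 Related Works

Our proof follows the classical consistency argument for least squares sieves; see Lugosi and Zeger (1995) and Györfi et al. (2002, Chapter 10). The layerwise counting in Lemma 3.2 is due to Bartlett et al. (1998, 2019). That monotonization does not increase estimation error is a familiar principle; see Chernozhukov et al. (2009). The coverage notion in Theorem 3.1 is a one-sided version of that of Lei et al. (2018).

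Three recent works are close to ours. (1) Madrid Padilla et al. (2025) obtain rates for DNN regression on indicators, uniformly in the threshold, in the empirical norm and under structural assumptions. (2) Peng (2026, Example 1) shows that a least squares ReLU network can be inconsistent in the supremum norm for noiseless constant data. Our counterexamples use the same kind of non-uniqueness, and carry it through the monotonicity correction to a loss of coverage. (3) In a time series setting, Wu (2026) passes from $L^2$ to uniform consistency by adding Lipschitz conditions on the fitted network.

## 2 Calibration PI with DNN

Let $S_n=\{(X_i,Y_i)\}_{i=1}^n$ and $(X_f,Y_f)$ consist of independent copies of $(X,Y)$. Write $F(y\mid x)$ for the conditional distribution function and $P_X$ for the law of $X$. With their labels, the assumptions of WP are:

- **A1, A2.** $Y=G(X,\epsilon)$ is square integrable, $G$ is uniformly continuous, and $\epsilon$ is independent of $X$ and has a bounded density.
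- **A3.** $F(y\mid x)$ is continuous in $x$ for each $y$.
- **B1.** $X\in\mathcal X=[-M_2,M_2]^d$ and $Y\in\mathcal Y=[-M_1,M_1]$.
- **B2.** $X$ has a positive bounded density $f_X$ on $\mathcal X$, and $Y$ has bounded conditional densities.

WP allow $M_1$ to be arbitrarily large, and we take $M_1\ge1$.

### 2.1 The Estimators

Let $\sigma(z)=\max(z,0)$. The class $\mathcal F_n$ consists of the ReLU networks that are bounded by $M_1$ in absolute value on $\mathcal X$ and have at most $L$ hidden layers of at most $W$ neurons. For a fixed $\tau>0$,

$$
W=3^{d+3}\max\{d\lfloor N_1^{1/d}\rfloor,N_1+1\},\qquad L=12\lceil\log n\rceil+14+2d,\qquad N_1=\Big\lceil \frac{n^{d/(2(\tau+d))}}{\log n}\Big\rceil .
$$

Our positive results use only that $W,L\to\infty$ and $W^2L^2=O(n^{d/(\tau+d)})$.

The grid has $g\ge2$ equally spaced points, and $g$ may depend on $n$. WP describe two versions, and we treat both:

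- **G1.** $q_1=\min_iY_i$ and $q_g=\max_iY_i$, as in their Algorithm 1.
- **G2.** $q_1=-M_1$ and $q_g=M_1$, the fixed grid on $\mathcal Y$ of their Section 2.2.

Put $\ell_{f,q}(x,y)=(\mathbf 1(y\le q)-f(x))^2$. Let $R_n(f,q)$ be its sample mean and $R(f,q)$ its expectation. For measurably chosen estimators $\widehat H_1,\dots,\widehat H_g\in\mathcal F_n$, the optimization error is

$$
\rho_n=\max_j\Big\{R_n(\widehat H_j,q_j)-\inf_{f\in\mathcal F_n}R_n(f,q_j)\Big\}.
$$

The theory of WP takes exact minimizers, so $\rho_n=0$, with no rule for choosing among them. We require only $\mathbb E\rho_n\to0$.

### 2.2 Calibration Approaches

Let $\operatorname{clip}(z)=\min(1,\max(0,z))$. At a point $x$, the three monotonicity corrections of WP are

$$
U_j=\operatorname{clip}\Big(\max_{k\le j}\widehat H_k(x)\Big),\qquad V_j=\operatorname{clip}\Big(\min_{k\ge j}\widehat H_k(x)\Big),\qquad Q_j=\frac{U_j+V_j}2 .
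$$

Each cPI has the form $[q_l,q_r]$, with indices chosen as follows.

- $PI_m$ is a shortest interval with $Q_r-Q_l\ge1-\alpha$.
- $PI_{sa}$ and $PI_{st}$ widen a window around an estimated mean until $Q_r-Q_l\ge1-\alpha$ or $V_r-U_l\ge1-\alpha$, respectively.
- $PI_{aa}$ takes the last $l$ with $Q_l\le\alpha/2$ and the first $r$ with $Q_r\ge1-\alpha/2$.
- $PI_{at}$ does the same with $U_l$ and $V_r$.

Since $V_j\le Q_j\le U_j$, all five rules guarantee

$$
Q_r-Q_l\ge1-\alpha. \tag{2}
$$

This is the only property our positive results use, so the estimated mean plays no role. If a search has no solution, we return $[q_1,q_g]$. The counterexamples do not rely on this convention. We denote the conditional coverage by

$$
C_n(x)=\mathbb P(Y_f\in\widehat{\mathcal I}\mid X_f=x,\,S_n).
$$

## 3 Theoretical Analysis

Table 1 summarizes the results.

**Table 1.** Status of the coverage claims.

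| Claim | Status |
|---|---|
| At least $1-\alpha-o(1)$ outside a vanishing set of $x_f$ | True (Theorem 3.1) |
| At least $1-\alpha-o(1)$ at all $x_f$, after local averaging | True (Theorem 3.2) |
| At least $1-\alpha$ at each $x_f$, as printed in (1) | False (Proposition 3.1(a)) |
| At least $1-\alpha-o(1)$ at each $x_f$ | False in general (Proposition 3.1(b)–(d)) |

### 3.1 Asymptotic Coverage

Write $F_q=F(q\mid\cdot)$, and let $\|\cdot\|$ be the norm of $L^2(P_X)$. Define the estimation error at $x$ and the mass outside the grid by

$$
e(x)=\max_j|\widehat H_j(x)-F_{q_j}(x)|,\qquad m(x)=\mathbb P(Y_f\notin[q_1,q_g]\mid X_f=x,\,S_n).
$$

The first lemma is deterministic.

**Lemma 3.1.** *For arbitrary functions $\widehat H_j$, each of the five cPIs satisfies $C_n(x)\ge1-\alpha-2e(x)-m(x)$ at every $x$.*

The next two lemmas hold uniformly in the threshold $q$. This is what permits a grid computed from the data.

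**Lemma 3.2.** *Under B1, the quantity $\Delta_n=\sup_{f\in\mathcal F_n,\,q\in\mathbb R}|R_n(f,q)-R(f,q)|$ satisfies*

$$
\mathbb E\Delta_n=O\Big(\sqrt{n^{-\tau/(\tau+d)}\log n}\Big).
$$

**Lemma 3.3.** *Under B1, $a_n=\sup_{q\in\mathbb R}\inf_{f\in\mathcal F_n}\|f-F_q\|^2\to0$.*

Hence $\delta_n=a_n+2\,\mathbb E\Delta_n+\mathbb E\rho_n$ tends to zero. For exact minimizers it does not depend on $g$.

**Theorem 3.1.** *Under B1, with either grid, each of the five cPIs satisfies*

$$
\mathbb E\big(1-\alpha-C_n(X_f)\big)_+\le\beta_n:=2\sqrt{g\delta_n}+\frac2{n+1}.
$$

*Suppose that $g\delta_n\to0$, which holds if $g$ is fixed or grows slowly enough. Then $\varepsilon_n=\beta_n^{1/3}\to0$, and there are sets $A_n$ with $\mathbb P(S_n\notin A_n)\le\varepsilon_n$ such that, for $S_n\in A_n$,*

$$
P_X\{x_f:\ C_n(x_f)\ge1-\alpha-\varepsilon_n\}\ge1-\varepsilon_n .
$$

### 3.2 Coverage at Every Regressor Value

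Let $B(x,s)=\{u\in\mathcal X:|u-x|_\infty\le s\}$. Let $\overline H_j(x)$ be the Lebesgue average of $\widehat H_j$ over $B(x,s)$. Apply any of the five rules to these averages, and call the resulting coverage $\overline C_n(x)$. No retraining is involved.

**Theorem 3.2.** *Assume A3, B1, B2 and $g\delta_n\to0$. If $s=s_n\to0$ slowly enough, there are $\varepsilon_n'\to0$, not depending on $\alpha$, such that*

$$
\mathbb P\big(\overline C_n(x_f)\ge1-\alpha-\varepsilon_n'\ \text{ for all }x_f\in\mathcal X\big)\ge1-\varepsilon_n' .
$$

*In particular, the averaged procedure run with $\alpha-\varepsilon'_n$ in place of $\alpha$ satisfies (1) exactly.*

**Remark 3.1 (When averaging is unnecessary).** Suppose the fitted networks share a Lipschitz constant $K$ for $|\cdot|_\infty$ that does not depend on $n$. Then $|\widehat H_j-\overline H_j|\le Ks_n$, so the proof of Theorem 3.2 applies to the unmodified cPI with the extra error $2Ks_n$. Membership in $\mathcal F_n$ imposes no such bound.

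### 3.3 Failure of the Original Statement

Take $d=M_1=M_2=1$. Let $X$ be uniform on $[-1,1]$, and let $Y=\epsilon$ be independent of $X$ with a bounded density on $[-1,1]$. Then A1–A3, B1 and B2 all hold.

**Proposition 3.1.**

**(a)** *Use G1 with $g=3$, $\alpha=1/2$ and $Y$ uniform on $[-1,1]$. For each $x_f$ there are exact minimizers $\widehat H_1,\widehat H_3$ such that, whatever $\widehat H_2$ is, $PI_m$ has $C_n(x_f)<1-\alpha$ almost surely for all $n\ge2$.*

**(b)** *Use G1 with $g=\lceil\log^3n\rceil$, $\alpha<1/2$ and $Y=(1-E)/(1+E)$, where $E$ is standard exponential. Start from any exact minimizers, or any estimators with $\rho_n\le1/n$. For almost every $x_f$, one can replace $\widehat H_1,\widehat H_2$ by exact minimizers so that $PI_m$ has $C_n(x_f)\to1-2\alpha$ in probability along a subsequence.*

**(c)** *Use G2 with $g=3$ and $Y$ uniform on $[0,1]$. There is one sequence of exact minimizers such that, at every $x_f$, the intervals $PI_m$, $PI_{aa}$ and $PI_{at}$ have $\mathbb P(C_n(x_f)=0)\to1$ along a subsequence depending on $x_f$.*

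**(d)** *Use G1 with any fixed $g$ and $Y$ uniform on $[-1,1]$. For each $x_f$ there are estimators with $\mathbb E\rho_n\to0$ such that $PI_m$, $PI_{aa}$ and $PI_{at}$ have $C_n(x_f)\le1/(g-1)$ almost surely for all $n\ge2$.*

**Remark 3.2 (Reading the examples).** Part (a) refutes the literal inequality in (1), although its shortfall vanishes. Part (b) gives a shortfall that does not vanish. It uses the grid of Algorithm 1 in the regime $n,g\to\infty$, for which Section 2.2 of WP claims validity. Part (c) shows that the conclusion of Theorem 3.1 cannot be upgraded to convergence at almost every fixed $x_f$. Part (d) shows that $L^2$ consistency, the only property of the estimators used in the proof of WP, is insufficient even for G1 with fixed $g$.

## 4 Conclusion

The coverage of the cPI rests on two facts: the calibration step is stable under errors in its inputs, and least squares is consistent in $L^2$. Together they give conditional coverage outside a vanishing set of regressor values. Coverage at every value is false in general, and local averaging restores it.

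We do not decide whether the bound $1-\alpha-o(1)$ holds at each fixed $x_f$ in the special case of G1 with fixed $g$ and exact minimizers. Nor do we know whether the condition $g\delta_n\to0$ can be dropped. The sequences $s_n$ and $\varepsilon_n'$ in Theorem 3.2 depend on the unknown distribution, and we give no data-driven choice for them.

## Appendix A. Proofs

We use two standard results.

**Vapnik–Chervonenkis inequality** (Vapnik and Chervonenkis, 1971; see Devroye and Lugosi, 2001, Chapter 3). Suppose a countable class $\mathcal A$ of measurable sets cuts out at most $N$ subsets of any $n$ points. Then the empirical measure $P_n$ of an i.i.d. sample from $P$ satisfies

$$
\mathbb E\sup_{A\in\mathcal A}|P_n(A)-P(A)|\le2\sqrt{2\log(2N)/n}.
$$

**Warren's bound** (Warren, 1968; in this form, Anthony and Bartlett, 1999, Theorem 8.3). Let $\pi_1,\dots,\pi_v$ be polynomials of degree at most $k$ in $p\le v$ real variables. The vector $(\mathbf 1(\pi_i>0))_{i\le v}$ takes at most $2(2\mathrm evk/p)^p$ values.

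**Proof of Lemma 3.1.** The numbers $p_j=F_{q_j}(x)$ are nondecreasing and lie in $[0,1]$, so all three corrections leave them unchanged. Maxima, minima, clipping and averaging are 1-Lipschitz in the supremum norm. Hence $|Q_j-p_j|\le e(x)$ for all $j$. If (2) holds, then

$$
C_n(x)\ge p_r-p_l\ge1-\alpha-2e(x).
$$

Otherwise the interval is $[q_1,q_g]$, and $C_n(x)=1-m(x)$. ∎

**Proof of Lemma 3.2.** Put $b=(M_1+1)^2$. Since $\ell_{f,q}=\int_0^b\mathbf 1(\ell_{f,q}>t)\,dt$, we have

$$
\Delta_n\le b\sup_A|P_n(A)-P(A)|,
$$

where $A$ ranges over the sets $\{\ell_{f,q}>t\}$. By continuity in $f$ and right-continuity in $q$ and $t$, countably many such sets suffice. We count the subsets that they cut out of $n$ fixed points $(x_i,y_i)$.

The threshold $q$ produces at most $n+1$ label vectors; fix one. After padding with zero neurons and identity layers, every $f\in\mathcal F_n$ has exactly $L$ hidden layers of width $W$. Its weights and biases, together with $t$, form $p=O(W^2L)$ variables. For large $n$ we have $W(L+1)\le p\le nW$.

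Suppose the on/off states of all neurons in the earlier layers are fixed at all $n$ points. Then the $nW$ inputs to the next hidden layer are polynomials in these variables. Once all $L$ layers are fixed, so are the $n$ numbers $\ell_{f,q}(x_i,y_i)-t$. All degrees are at most $2L+2$. Apply Warren's bound with $v=nW$, repeating polynomials at the last stage. Each of the $L+1$ stages then has at most $2(4\mathrm en)^p$ outcomes. Therefore

$$
N\le(n+1)\big[2(4\mathrm en)^p\big]^{L+1},\qquad\log N=O(W^2L^2\log n).
$$

The Vapnik–Chervonenkis inequality and $W^2L^2=O(n^{d/(\tau+d)})$ give the claim. ∎

**Proof of Lemma 3.3.** Fix $\eta>0$. For $q<q'$ we have $0\le F_{q'}-F_q\le1$, so

$$
\|F_{q'}-F_q\|^2\le\mathbb P(Y\le q')-\mathbb P(Y\le q).
$$

Group the thresholds according to the value of $\lfloor\mathbb P(Y\le q)/\eta^2\rfloor$, and pick one from each group. The finitely many corresponding $F_q$ form an $\eta$-net of the whole family.

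Each of them is within $\eta$ in $L^2(P_X)$ of a Lipschitz function $h:\mathcal X\to[0,1]$. Let $K$ be the Lipschitz constant of $h$ for $|\cdot|_1$. For a fine enough finite set $\{u_k\}\subset\mathcal X$, the McShane extension

$$
x\mapsto\operatorname{clip}\Big(\min_k\{h(u_k)+K|x-u_k|_1\}\Big)
$$

is uniformly within $\eta$ of $h$. It is a ReLU network, because $z=\sigma(z)-\sigma(-z)$, $|z|=\sigma(z)+\sigma(-z)$ and $\min(z,w)=z-\sigma(z-w)$. Since $W,L\to\infty$, these finitely many networks eventually lie in $\mathcal F_n$. From then on, $a_n\le9\eta^2$. ∎

**Proof of Theorem 3.1.** For every $q$ we have $R(f,q)=\|f-F_q\|^2+R(F_q,q)$. Thus, for every sample, every $j$ and every $f\in\mathcal F_n$,

$$
\|\widehat H_j-F_{q_j}\|^2-\|f-F_{q_j}\|^2=R(\widehat H_j,q_j)-R(f,q_j)\le\rho_n+2\Delta_n .
$$

Take the infimum over $f$, sum over $j$, and take expectations. This gives

$$
\mathbb E\,e(X_f)^2\le g\delta_n. \tag{3}
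$$

Under G2, $\mathbb E\,m(X_f)=0$. Under G1, $Y_f$ misses $[q_1,q_g]$ only if it is strictly the smallest or strictly the largest of $n+1$ exchangeable responses. Hence $\mathbb E\,m(X_f)\le2/(n+1)$. With $T=2e+m$, the Cauchy–Schwarz inequality yields

$$
\mathbb E\int T\,dP_X\le\beta_n, \tag{4}
$$

and Lemma 3.1 gives the first claim.

For the second, let $A_n$ be the set of samples with $\int T\,dP_X\le\varepsilon_n^2$. By Markov's inequality, $\mathbb P(S_n\notin A_n)\le\varepsilon_n$. On $A_n$, the same inequality gives $P_X(T>\varepsilon_n)\le\varepsilon_n$. Apply Lemma 3.1 again. ∎

**Proof of Theorem 3.2.** The function $F(y\mid x)$ is continuous in each variable and monotone in $y$. Squeezing it between $F(y\pm t\mid\cdot)$ shows that it is jointly continuous. By compactness,

$$
\omega(s)=\sup\{|F_y(x)-F_y(u)|:\ y\in\mathcal Y,\ x\in\mathcal X,\ u\in B(x,s)\}\to0\quad\text{as }s\to0 .
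$$

Since $T\le2M_1+3$, inequality (4) gives, for every $t>0$,

$$
\mathbb E\int_{\mathcal X}T(u)\,du\le\beta_n/t+(2M_1+3)\operatorname{Leb}\{u\in\mathcal X:f_X(u)<t\}.
$$

Let $n\to\infty$ and then $t\to0$. As $f_X>0$, the left side is bounded by a positive sequence $\gamma_n\to0$.

For $u\in B(x,s)$ we have $|\widehat H_j(u)-F_{q_j}(x)|\le e(u)+\omega(s)$ and $m(x)\le m(u)+2\omega(s)$. Average these bounds over $B(x,s)$, whose volume is at least $s^d$ when $s\le M_2$. Lemma 3.1, applied to the $\overline H_j$, gives

$$
\sup_{x\in\mathcal X}\big(1-\alpha-\overline C_n(x)\big)\le4\omega(s)+s^{-d}\int_{\mathcal X}T(u)\,du .
$$

The right side does not involve $\alpha$. For any $s_n\to0$ with $s_n\ge\gamma_n^{1/(2d)}$, its mean is at most $\xi_n=4\omega(s_n)+\sqrt{\gamma_n}\to0$. Markov's inequality finishes the proof with $\varepsilon_n'=\sqrt{\xi_n}$. ∎

## Appendix B. Complementary Analysis

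For an interval $J=[u,v]$, possibly a single point, and for $\eta>0$, define the bump

$$
\phi_J(x)=\sigma\big(1-\eta^{-1}[\sigma(u-x)+\sigma(x-v)]\big).
$$

It takes values in $[0,1]$, equals 1 on $J$, and vanishes at distance at least $\eta$ from $J$. A bump belongs to $\mathcal F_n$, and so does a sum of two bumps with disjoint supports. Almost surely $x_f,X_1,\dots,X_n$ are distinct. For a bump at one of these points, take $\eta$ to be one third of their smallest mutual distance. Let $i^*$ be the index of the smallest response. Since $Y$ is independent of $X$, we write $F(y)$ for $F(y\mid x)$.

**Proof of Proposition 3.1(a).** The networks $\widehat H_1=\phi_{X_{i^*}}$ and $\widehat H_3\equiv1$ have zero empirical loss. At $x_f$ they force $Q_1=0$ and $Q_3=1$. Hence one of the pairs $(1,2)$ and $(2,3)$ satisfies (2) with $\alpha=1/2$. So $PI_m$ has length $(q_3-q_1)/2<1$, and its coverage is below $1/2$. ∎

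**Proof of Proposition 3.1(b).** The density of $Y$ at the point $(1-t)/(1+t)$ is $(1+t)^2\mathrm e^{-t}/2\le1$. Therefore

$$
F(q_{j+1})-F(q_j)\le q_{j+1}-q_j\le2/(g-1).
$$

Constants in $[0,1]$ belong to $\mathcal F_n$, so $a_n=0$, and Lemma 3.2 gives $g\delta_n\to0$. Let $e$ be the error of the initial estimators. By (3) and Fatou's lemma, $\liminf_n\mathbb E\,e(x_f)^2=0$ for almost every $x_f$. Fix such a point, and pass to a subsequence along which $e(x_f)\to0$ in probability.

Let $E'>E''$ be the two largest of the $n$ exponential variables. Then $E'-E''$ is standard exponential, and $\mathbb P(E'>2\log n)\le1/n$. The gap between the two smallest responses is

$$
\frac{2(E'-E'')}{(1+E')(1+E'')}.
$$

Since $g\ge\log^3n$, this gap exceeds $2/(g-1)$ with probability tending to one. On that event, $Y_{i^*}$ is the only response at or below $q_2$. Consequently

$$
\widehat H_1=\phi_{X_{i^*}},\qquad\widehat H_2=\phi_{X_{i^*}}+\phi_{x_f}
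$$

both have zero empirical loss. Make this replacement on that event, and keep all other networks.

At $x_f$ we now have $Q_1=0$, $U_j=1$ for $j\ge2$, and $V_2=V_3$. For $j\ge3$, the value $V_j$ involves only unchanged networks, so $|V_j-F(q_j)|\le e(x_f)$. Thus

$$
\max_{j\ge2}|V_j-F(q_j)|\le e(x_f)+\frac2{g-1}\to0\quad\text{in probability}. \tag{5}
$$

For $j\ge2$ we have $Q_j=(1+V_j)/2\ge1/2$. Since $\alpha<1/2$, condition (2) forces $l=1$. Hence $PI_m$ ends at the first $r\ge2$ with $V_r\ge1-2\alpha$.

In probability, $F(q_1)\to0$ and $F(q_g)\to1$, while the increments of $F$ along the grid tend to zero uniformly. By (5), the index $r$ exists with probability tending to one, and $F(q_r)\to1-2\alpha$. The coverage $F(q_r)-F(q_1)$ has the same limit. ∎

**Proof of Proposition 3.1(c).** The grid is $(-1,0,1)$, and every observation has labels $(0,0,1)$ almost surely. Lay closed intervals $J_n$ of length $1/(n\log n)$ end to end, starting from $-1$ and returning there whenever $1$ is passed. The lengths have infinite sum, so every $x_f\in[-1,1]$ lies in infinitely many $J_n$.

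With probability at least $1-1/(2\log n)$, no $X_i$ lies in $J_n$. On that event let $\widehat H_2=\phi_{J_n}$, with $\eta$ smaller than the distance from $J_n$ to the design points. Otherwise let $\widehat H_2\equiv0$. Take $\widehat H_1\equiv0$ and $\widehat H_3\equiv1$. All three networks have zero empirical loss.

On the first event, $U=V=Q=(0,1,1)$ throughout $J_n$. The three rules then return $[-1,0]$, which has coverage zero. ∎

**Proof of Proposition 3.1(d).** Take

$$
\widehat H_j=(1-\phi_{x_f})F(q_j)+\phi_{x_f}\mathbf 1(j\ge2)\in\mathcal F_n .
$$

On the sample, $\widehat H_j$ agrees with the constant $F(q_j)$, which minimizes $R(\cdot,q_j)$. Hence $\rho_n\le2\Delta_n$, and $\mathbb E\rho_n\to0$ by Lemma 3.2. At $x_f$ the outputs are $(0,1,\dots,1)$. The three rules return $[q_1,q_2]$, whose coverage is $(q_2-q_1)/2\le1/(g-1)$. ∎
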